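\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\Nb}{\overline N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{pf}[1][Proof]{\noindent\textit{#1}: }{\hfill$\square$\medskip}

\title{Sustained oscillations and relaxation in Fokker-Planck equations of inhibitory neural networks structured by synaptic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noisy leaky integrate-and-fire model of an inhibitory network structured by synaptic weights. Its slow-learning limit presumes that, with the weights frozen, the network relaxes to its unique steady state. This was recently proved when all the weights are equal. We show that it is false for distributed weights. For the linear response function, we construct a smooth weight distribution and a smooth static input such that, for all sufficiently small noise and an open set of initial data, the total firing rate oscillates forever. The network has no delay and no excitation, and its steady state has no unstable eigenvalue. In the opposite direction, if the input does not exceed the midpoint of the reset and firing potentials, we prove exponential relaxation for every noise level and every bounded distribution of inhibitory weights. For classical solutions of the learning model with uniformly bounded learning velocity, the quasi-steady approximation therefore fails in the first case, and holds with error $O(\varepsilon)$ after an initial layer in the second.
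\end{abstract}

\section{Introduction}

Recurrent inhibition is a standard source of rhythms in neural networks. The usual mechanism needs the inhibition to arrive late, through a transmission delay or a slow synapse \cite{BH99}. Instantaneous inhibition is expected to bring a large noisy network to a state of constant activity, and differences between the neurons are expected to work against synchrony as well. Models of slow learning rely on this expectation when they replace the voltage distribution by its equilibrium.

We examine it for the model of Perthame, Salort and Wainrib \cite{PSW}, which couples the nonlinear noisy leaky integrate-and-fire equation \cite{CCP} to a Hebbian rule. The density $p(v,w,t)$ of neurons with voltage $v<V_F$ and synaptic weight $w$ satisfies
\begin{equation}\label{model}
\begin{cases}
\displaystyle \partial_t p+\partial_v\big[(-v+I(w)+w\sigma(\Nb))p\big]+\varepsilon\,\partial_w\big[(\Nb NK(w)-w)p\big]-a\,\partial_{vv}p=N\,\delta(v-V_R),\\[4pt]
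\displaystyle p(V_F,w,t)=0,\qquad N(w,t)=-a\,\partial_vp(V_F,w,t),\qquad \Nb(t)=\int N(w,t)\,\dd w.
\end{cases}
\end{equation}
Here $V_R<V_F$ are the reset and firing potentials, $a>0$ is the noise, $I$ is the input, $\sigma\ge0$ is a nondecreasing response function, and $K$ is the learning strength. Time is measured on the scale of the voltage, so learning takes a time of order $1/\varepsilon$. We only consider inhibitory networks, for which $w\le0$.

We call (\ref{model}) with $\varepsilon=0$ the \emph{fast equation}. It preserves the weight distribution $H=\int p\,\dd v$, and for each $H$ it has a unique steady state $p^H$, with total firing rate $\Nb^H$ \cite[Theorem 3.1]{PSW}. He, Hu and Zhou \cite{HHZ} derived the formal limit $\varepsilon\to0$, in which $p$ is replaced by $p^{H(t)}$, and designed an asymptotic preserving scheme around it. Their computations show $p$ approaching $p^{H(t)}$ after a short initial layer. For general initial data, this requires that the solutions of the fast equation converge to $p^H$. Long-time convergence is singled out in \cite[Section 2.1]{PSW} as the main open problem in the inhibitory case.

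For a single weight the problem is now solved. After results for weak coupling \cite{CPSS} and near equilibrium \cite{CCR}, two recent works \cite{Bh,RF} prove global exponential convergence for every inhibition strength, every constant input and every $a>0$. In this work we treat distributed weights, and the answer is different.

Our main result, Theorem \ref{thm:osc}, is that \emph{the fast equation need not relax}. For $\sigma(\Nb)=\Nb$, there are smooth $H$ and $I$ such that, for all small $a>0$, the total firing rate oscillates for all time with an amplitude bounded from below. This holds for all admissible initial data in an $L^1$ ball. The oscillation cannot be detected by linearization at $p^H$, since the steady state of an inhibitory network never has an eigenvalue with nonnegative real part (Proposition \ref{prop:lin}).

We also find a regime in which relaxation always takes place. If $I\le(V_R+V_F)/2$ and $\sigma$ is Lipschitz, then solutions with a finite first moment converge to $p^H$ in a Wasserstein distance at the rate $e^{-t}$, for every $a>0$ and every compactly supported $H$ (Theorem \ref{thm:relax}). The input in the asymptotic preserving tests of \cite{HHZ} satisfies this condition. Both theorems tolerate a slow motion of the weights. They therefore decide, in their respective regimes, whether the limit $\varepsilon\to0$ is quasi-steady for classical solutions with bounded learning velocity (Theorem \ref{thm:limit}).

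Three ingredients enter the construction of the oscillation. First, strong inhibition forces the total firing rate to be nearly constant on average, and its small fluctuation acts on all neurons as a common signal. We design a periodic signal and three families of neurons, firing once, twice and three times per period, whose spikes fill the period at a constant rate. Second, each neuron has one spike per period at which it forgets almost all of its timing error, and this makes the pattern stable. Third, noise eventually knocks every neuron out of the pattern, but we show that returning is exponentially more likely than leaving.

Collective oscillations of heterogeneous inhibitory networks have been observed with slow synapses \cite{GR} and with delay \cite{LP}. Periodic spike sequences are known for finite noiseless networks with global inhibition \cite{Jin}. These results do not concern the Fokker-Planck equation with instantaneous coupling. Several of our tools are classical: the description of a periodically forced neuron by a circle map \cite{KHR}, the comparison of exponentially small transition probabilities \cite{FW}, the linear response formula \cite{BH99,LSG}, and coupling by reflection \cite{LR}. Filtering $\Nb$ at the leak rate, and comparing firing rates at a time of contact, are also used for a single weight in \cite{Bh,RF}.

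Section \ref{sec:fast} collects the basic properties of the fast equation. Section \ref{sec:osc} constructs the oscillating network, and Section \ref{sec:relax} proves relaxation for moderate inputs. Section \ref{sec:limit} returns to the learning model.

\section{The Fast Equation}\label{sec:fast}

This section describes the solutions by a random neuron, and shows that the steady state is spectrally stable. Weights and inputs are always bounded, and $\Delta=V_F-V_R$.

\subsection{Solutions and their probabilistic form}

A neuron with a continuous \emph{drive} $\mu(t)$ is the process
\begin{equation}\label{sde}
\dd V_t=(\mu(t)-V_t)\,\dd t+\sqrt{2a}\,\dd B_t-\Delta\,\dd S_t,\qquad V_0<V_F,
\end{equation}
where $S_t$ counts the spikes, that is, the times at which $V$ reaches $V_F$. Its density $\rho$ solves
\[
\partial_t\rho+\partial_v[(\mu-v)\rho]-a\partial_{vv}\rho=n\,\delta(v-V_R),\qquad \rho(V_F,t)=0,\qquad n=-a\partial_v\rho(V_F,t).
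\]
By the standard theory of the heat equation with a $C^1$ moving boundary (see \cite{CGGS,DIRT}), the rate $n$ is continuous for $t>0$, and
\begin{equation}\label{flux}
\E S_t=\int_0^tn(s)\,\dd s,\qquad \Pb(V_t>V_F-h)=\frac{n(t)h^2}{2a}+o(h^2)\quad\text{as }h\downarrow0.
\end{equation}
For constant $\mu$ there is a unique stationary density $\rho_\mu$, whose rate $\phi(\mu)$ is smooth with $\phi'>0$ \cite[Section 3.1]{PSW}.

Draw $(V_0,w)$ from the initial density $p^0$ and use the drive $I(w)+w\sigma(\Nb(t))$. A solution of the fast equation is a continuous function $\Nb$ such that
\begin{equation}\label{self}
\int_0^t\Nb(s)\,\dd s=\E S_t,
\end{equation}
and $p(\cdot,\cdot,t)$ is then the law of $(V_t,w)$. We call $p^0=H(w)\rho^0_w(v)$ \emph{admissible} if the densities $\rho^0_w$ are $C^1$, vanish at $V_F$, and have uniformly bounded derivatives.

\begin{lemma}
If $\sigma\ge0$ is Lipschitz and $p^0$ is admissible, the inhibitory fast equation has a unique global solution.
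\end{lemma}
\begin{pf}
We follow the integral equation method of \cite{CGGS}. Let $G(t,s,u)$ be the value at $V_F$ of the Gaussian density with mean $\bar v=e^{s-t}u+\int_s^te^{r-t}\mu(r)\dd r$ and variance $\Sigma=a(1-e^{2(s-t)})$. Put $k=2a(V_F-\bar v)G/\Sigma$. For each $w$ the rate is characterized by
\[
n(t)=-2ae^t\int_{-\infty}^{V_F}G(t,0,u)\,\partial_u\rho^0_w(u)\,\dd u+\int_0^t\big[k(t,s,V_R)-k(t,s,V_F)\big]n(s)\,\dd s.
\]
For bounded drives, the kernel and its Lipschitz constant with respect to $\|\mu\|_\infty$ are $O((t-s)^{-1/2})$. The Lipschitz constant of the first term is $O(\sqrt t)$. Hence the system for all $w$ is a contraction in the supremum norm for short times, and it can be continued while the rates stay bounded. On a finite interval the first term is bounded independently of $\mu$, and $\mu\le\sup I$ gives an upper bound $C(t-s)^{-1/2}$ for the kernel that does not depend on $\Nb$. Since $n\ge0$, the singular Gronwall inequality bounds the rates.
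\end{pf}

\subsection{Spectral stability of the steady state}

\begin{prop}\label{prop:lin}
Let $\sigma$ be $C^1$ and nondecreasing, and let $H$ be supported in $w\le0$. The linearization of the fast equation at $p^H$ has no nonzero solution $e^{st}H(w)q_w(v)$ with $\re s\ge0$ such that each $q_w$ has zero mass and Gaussian decay.
\end{prop}
\begin{pf}
Let $s\neq0$ and $\re s\ge0$. Fix $w$, let $\mu$ be its stationary drive, and put $x=(v-\mu)/\sqrt a$. Let $u$ be the solution of $u''=xu'+su$ that behaves like $|x|^{-s}$ at $-\infty$. Since
\[
\big(e^{-x^2/2}\re(u'\bar u)\big)'=e^{-x^2/2}\big(|u'|^2+\re s\,|u|^2\big),
\]
$|u|$ is strictly increasing. For $x_1<x_2$ write $[u]=u(x_2)-u(x_1)$, and set
\[
A_1=\re\big(u'(x_2)\overline{s[u]}\big),\qquad A_2=\re\big([u']\,\overline{s[u]}\big).
\]
We have
\[
\partial_{x_2}A_1=x_2A_1+|s|^2\re\big(u(x_2)\overline{[u]}\big)+\re s\,|u'(x_2)|^2\ge x_2A_1.
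\]
As $A_1=0$ for $x_2=x_1$, we get $A_1\ge0$. Next,
\[
(\partial_{x_1}+\partial_{x_2})A_2=x_1A_2+(x_2-x_1)A_1+|s[u]|^2+\re s\,|[u']|^2>x_1A_2.
\]
Integrating the derivative of $e^{-x_1^2/2}A_2$ from $-\infty$ gives $A_2>0$, that is, $\re\big([u']/(s[u])\big)>0$.

Let $x_1,x_2$ now correspond to $V_R,V_F$. Denote by $n^1$, $\Nb^1$ and $\mu^1=w\sigma'(\Nb^H)\Nb^1$ the amplitudes of the perturbations of $n$, $\Nb$ and $\mu$. Testing the linearized equation with $u$, and the stationary equation with $\partial_vu$, gives
\[
n^1[u]=\mu^1\int\rho_\mu\partial_vu\,\dd v,\qquad (s+1)\int\rho_\mu\partial_vu\,\dd v=\phi(\mu)[\partial_vu].
\]
Averaging over $w$, we obtain
\[
\Nb^1\left(\frac{s+1}{s}+\sigma'(\Nb^H)\int|w|\,\phi(\mu)\frac{[\partial_vu]}{s[u]}\,H\,\dd w\right)=0.
\]
The bracket has real part at least $1$. So $\Nb^1=0$ and $n^1=0$. Then $q_w$ solves a homogeneous ODE with zero Cauchy data at $V_F$, and it vanishes. For $s=0$, the zero mass condition gives $q_w=\mu^1\partial_\mu\rho_\mu$ and $n^1=\phi'(\mu)\mu^1$, and $\phi'>0$ again forces $\Nb^1=0$.
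\end{pf}

\section{An Inhibitory Network with Sustained Oscillations}\label{sec:osc}

The purpose of this section is to prove the following theorem.

\begin{thm}\label{thm:osc}
Let $\sigma(\Nb)=\Nb$ and $V_R<V_F$. There are a probability density $H\in C_c^\infty(-\infty,0)$, an input $I\in C_c^\infty(\mathbb R)$, a smooth compactly supported admissible datum $p^0$ with marginal $H$, and constants $a_0,\chi_0,\kappa_0,P>0$ with the following property. Let $0<a\le a_0$, and take any admissible datum with marginal $H$ whose $L^1$ distance to $p^0$ is at most $\chi_0$. Then the solution of the fast equation satisfies
\begin{equation}\label{osc}
\inf_{N_0\in\mathbb R}\int_t^{t+3P}|\Nb(s)-N_0|\,\dd s\ge\kappa_0
\end{equation}
for every $t\ge0$. In particular $\Nb(t)$ does not converge.
\end{thm}

Section \ref{sub:pattern} lists the properties required of a noiseless firing pattern, and Section \ref{sub:constr} constructs one. Section \ref{sub:single} studies one neuron under perturbations, and Section \ref{sub:network} closes the feedback loop. After an affine change of voltage we may assume $V_F=0$ and $V_R=-1$.

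\subsection{Spike maps and firing patterns}\label{sub:pattern}

Given $\eta,\mathsf M>0$, we encode the total firing rate by a \emph{signal} $y$, and the input and weight of a neuron by a \emph{type} $(c,b)$ with $b>0$:
\begin{equation}\label{signal}
\eta\,(y'+y)=1-\mathsf M\Nb,\qquad I=\frac{\eta^{-1}-c}{b},\qquad w=-\frac{\mathsf M}{\eta b}.
\end{equation}
The drive is then $(y'+y-c)/b$. Without noise, the voltage is $(y(t)-c-me^{-t})/b$, where the \emph{state} $m$ is constant between spikes. The neuron fires when $(y(t)-c)e^t$ reaches $m$, and a spike at time $t$ increases $m$ by $be^t$.

Let $Y$ be a $P$-periodic $C^1$ signal and let $c<\max Y$. For $m>0$ put
\[
\Xi(t)=(Y(t)-c)e^t,\qquad \Theta(m)=\min\{t\in\mathbb R:\Xi(t)\ge m\},\qquad f(m)=m+be^{\Theta(m)}.
\]
The spike map $f$ is strictly increasing, possibly discontinuous, and $f(e^Pm)=e^Pf(m)$. A \emph{$k$-cycle} is an orbit $(m_j)_{j\in\mathbb Z}$ of $f$ with $m_{j+k}=e^Pm_j$. Its spike times $t_j=\Theta(m_j)$ satisfy $t_{j+k}=t_j+P$ and
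\begin{equation}\label{cycle}
Y(t_j)-c=r_j,\qquad\text{where }r_j:=b\sum_{i<j}e^{t_i-t_j}.
\end{equation}
Conversely, such times form a cycle if $\Xi(t)<\Xi(t_j)$ for all $t<t_j$. We set
\[
\gamma_j=r_j+Y'(t_j),\qquad\lambda_j=r_j/\gamma_j.
\]
The number $\gamma_j$ measures how fast the threshold is crossed, and $\lambda_j$ is the sensitivity of the spike time to $\log m$. Throughout this section,
\[
\Gamma=500,\qquad C_1=18\Gamma^2,\qquad C_*=20\Gamma^2.
\]

\begin{definition}\label{def:pattern}
A firing pattern consists of a $P$-periodic $C^1$ signal $Y$, a finite disjoint union $\mathcal A$ of compact intervals with a finite measure $\mathsf m$, and a type and a cycle depending continuously on $\alpha\in\mathcal A$, such that:
\begin{enumerate}
\item[(P1)] $\int\#\{j:s<t_j\le t\}\,\dd\mathsf m=t-s$ for all $s<t$.
\item[(P2)] $t_{j+1}-t_j\ge2$ and $\gamma_j\le r_j+b$, and there is a continuous $P$-periodic function $\gamma>0$ with $\gamma(t_j)\le\gamma_j\le\Gamma\gamma(t_j)$ for all $\alpha$ and $j$.
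\item[(P3)] There is a continuous $P$-periodic function $\omega>0$ with $2C_*\lambda_j\,\omega(t_{j-1})\le\omega(t_j)$ for all $\alpha$ and $j$.
\item[(P4)] For each $\alpha$ there is a dense set of $m>0$ for which $f^i(m)/m_{j+i}\to1$ as $i\to\infty$, for some $j$.
\end{enumerate}
\end{definition}

\subsection{Construction of a firing pattern}\label{sub:constr}

Neurons that fire once per period can fill the part of the period where $Y$ rises. The difficulty is the falling part, where $\lambda_j>1$. We fill most of it with neurons whose timing was set two spikes earlier, and the bottom of it with neurons whose timing was set by a steep rise of $Y$.

\begin{lemma}\label{lem:pattern}
There is a firing pattern with $\mathsf m(\mathcal A)\ge1$ and $\max Y-\min Y\ge100$.
\end{lemma}
\begin{pf}
Put $\Lambda=256C_*^3$, $L=8\Lambda\ell$ and $P=100L$, where $\ell$ is large. The set $\mathcal A$ has three parts $\mathcal A_k$, made of $k$-cycles and parametrized by $\tau$.

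\emph{Step 1. The family $\mathcal A_3$.} For $\tau\in[0,L]$, with Lebesgue measure, let
\[
t_1=40.5L+2\tau,\qquad t_2=70L+\tau,\qquad t_3=99L+\tau,\qquad c=\frac12+\frac{\tau}{10L}.
\]
Define $\varphi$ by $\varphi(L)=0$ and $\varphi'(\tau)=\max\{1-\frac74\tau,-\frac34\}$, so that $0\le\frac34(L-\tau)-\varphi\le1$. Choose $b$ such that $r_3=e^{\varphi}$. Up to factors that are $1+O(e^{-28L})$ in $C^1$,
\[
b\simeq e^{\varphi+29L},\qquad r_1\simeq e^{\varphi-12.5L-\tau},\qquad r_2\simeq e^{\varphi-L/2+\tau}.
\]
We \emph{define} $Y$ on the three windows swept by $t_1,t_2,t_3$ through (\ref{cycle}). On $[40.5L,42.5L]$ it rises from about $1/2$ to about $3/5$, with slope close to $1/(20L)$. On $[70L,71L]$ it rises from order $e^{L/4}$ to order $e^{L/2}$, with $Y'\ge r_2/5$. On $[99L,P]$ it starts at order $e^{3L/4}$, stays above its starting value until $99L+1$, and then decreases strictly to $Y(P)=1.6$.

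\emph{Step 2. The family $\mathcal A_2$.} Put $R(\tau)=100e^{\Lambda\tau}$. Continue $Y$ periodically and in a $C^1$ way to $[0,\ell]$, with $-\frac34\le Y'\le R(\ell)$, as follows. It decreases strictly to $0$ on $[0,3]$, vanishes on $[3,\ell-1]$, and then increases strictly to $Y(\ell)=\frac14$, with $Y'(\ell)=R(\ell)$.

Let $D=\frac P2-\frac12\log2+o(1)$ solve $e^{P-D}+1=2(e^D+1)$. For $\tau\in[0,\ell]$, with Lebesgue measure, let
\[
t_1=\tau,\qquad t_2=D+\tau,\qquad c=Y(\tau)-R(\tau),
\]
and choose $b$ such that $r_1=R(\tau)$. The choice of $D$ gives $r_2=2R(\tau)$. Thus (\ref{cycle}) defines $Y(D+\tau)=Y(\tau)+R(\tau)$, and $Y'\ge\Lambda Y/2$ on $[D,D+\ell]$. Note that $R(\ell)=100e^{L/8}$.

\emph{Step 3. The family $\mathcal A_1$.} The values of $Y$ defined so far on $[\ell,99L]$ are increasing. We can therefore fill the four remaining gaps in a $C^1$ way such that, on $[\ell,99L]$,
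\begin{equation}\label{fill}
L^{-2}\le Y'\le e^L,\qquad Y,Y'\le1\ \text{ on }[43L,D-1],\qquad Y'\ge\Lambda Y/2\ \text{ where }2\le Y\le2R(\ell).
\end{equation}
Let $\mathcal A_1=[\ell,D]\cup[D+\ell,70L]\cup[71L,99L]$, with density $\frac12$ on $[40.5L,42.5L]$ and density $1$ elsewhere. Put
\[
t_1=\tau,\qquad r_1=e^{-\ell/2},\qquad c=Y(\tau)-r_1,\qquad b=(e^P-1)r_1.
\]
Now (P1) holds, and $b\ge e^{28L}$ in all three families.

\emph{Step 4. These are cycles.} We have $Y\le1.6$ on $[0,3]$ and $Y(t)\le1+e^{-t}$ for $t\le0$. In $\mathcal A_1$ and $\mathcal A_3$, where $c>0$, this gives $\Xi\le50<m_1$ on $(-\infty,3]$. In $\mathcal A_1$ we conclude because $Y$ is nondecreasing on $[3,\tau]$. In $\mathcal A_3$, we have $\Xi\le0$ from time $3$ until the time $t^c=t_1-o(1)$ at which $Y$ crosses $c$, and
\begin{equation}\label{A3}
Y'\ge-\tfrac56(Y-c)\quad\text{on }[t^c,P+\tfrac1{10}],
\end{equation}
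so $\Xi$ increases strictly there. In $\mathcal A_2$ we have $c\le-98$ and $Y'\ge-\frac34(Y-c)$ everywhere, so $\Xi'>0$ on $\mathbb R$.

\emph{Step 5. Properties (P2) and (P3).} The first two inequalities of (P2) are clear, since $Y'\le e^L\le b$. Modulo $P$, two spikes of the pattern occur at the same time only on $[40.5L,42.5L]$ and at $0,\ell,D,D+\ell,70L,71L,99L$. At time $0$ their values $\gamma_j$ lie in $[\frac14,100]$. At the other times they satisfy $0<r_j\le5Y'$. So simultaneous values of $\gamma_j$ differ by a factor at most $400<\Gamma$. A constant $\gamma$ therefore works near each time, and a partition of unity gives (P2).

All spikes have $\lambda_j\le4$. The spike of $\mathcal A_1$, the second spike of $\mathcal A_2$ and the first spike of $\mathcal A_3$ have $\lambda_j\le2/\Lambda$. Hence (P3) holds for any continuous periodic $\omega$ with values in $[1,64C_*^2]$ that equals $1$ on $[40.5L,D+\ell]$, $8C_*$ on $[70L,71L]$, and $64C_*^2$ on $[99L,P+\ell]$.

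\emph{Step 6. Property (P4).} Let $F=e^{-P}f^k$. If $t=\Theta(m)$ and $\Xi'(t)>0$, then
\begin{equation}\label{deriv}
\frac{\dd\log f}{\dd\log m}=\frac{r+b\lambda}{r+b},\qquad r=Y(t)-c,\quad\lambda=\frac{r}{r+Y'(t)},\quad \frac rb\le e^{-27L}.
\end{equation}

In $\mathcal A_1$, we have $F(m)-m=(1-e^{-P})e^t\,(Y(\tau)-Y(t))$ with $t=\Theta(m)$. On $(\tau,\tau+P)$ the function $Y-Y(\tau)$ has a single zero, where it passes from positive to negative. So, with at most one exception, the $F$-orbit of $m\in(m_1,m_2)$ is monotone and tends to $m_1$ or $m_2$.

In $\mathcal A_3$, let $\hat m=\max_{t\le3}\Xi(t)\in[1,50]$ and $J=(\hat m,\hat m+be^3]$. Then $m_1\in J$. Every orbit of $f$ enters $e^{iP}J$ for large $i$, namely when it first exceeds $e^{iP}\hat m$. For $m\in J$ the spike occurs after $t^c$, with $r\le e^{-9L}$, hence at $t_1+o(1)$. There the derivative (\ref{deriv}) is $O(e^{-8L})$. Since $J$ has logarithmic length $O(L)$, the next two spikes occur at $t_2+o(1)$ and $t_3+o(1)$, where the derivative is at most $6$ by (\ref{A3}). Thus $F$ is a contraction of $J$ in the variable $\log m$, and it fixes $m_1$.

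In $\mathcal A_2$, the map $F$ is a $C^1$ diffeomorphism fixing all the $m_j$, so every orbit tends to a fixed point, which belongs to some $2$-cycle. Consider any $2$-cycle, with consecutive spikes $s<s'$ labeled so that $r=Y(s)-c\le r'=Y(s')-c$. Then
\[
r'e^{s'}=(r+b)e^s,\qquad re^{s+P}=(r'+b)e^{s'}.
\]
Write $R=R(\tau)$. Multiplying these identities and comparing with the cycle of Step 2 gives $rr'=(2+o(1))R^2$. Also $r\ge-c\ge0.98R$. It follows that
\[
1.4R\le r'\le2.1R,\qquad0.4R\le Y(s')\le1.2R,\qquad|s'-s-P/2|\le1/2.
\]
Take $s'\in[0,P)$. There are two cases.
\begin{itemize}
\item If $s'\le99L$, then $s'\in[D-1,D+\ell+1]$ and $Y'(s')\ge\Lambda r'/11$ by (\ref{fill}). The multiplier of the cycle is at most $44/\Lambda+o(1)$, so the cycle is attracting.
\item If $s'>99L$, then $s'\in[99L+1,P-4.5]$ and $Y'(s')\le-0.7Y(s')\le-r'/8$. Moreover $s\in[49L,D-2]$, where $Y'\le1$. The multiplier is at least $\frac87\cdot\frac{98}{99}-o(1)>1$, so the cycle is repelling.
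\end{itemize}
Between two attracting fixed points there is a repelling one, but no repelling cycle fires in $[D-1,D+\ell+1]$. Hence the cycle of Step 2 is the only attracting one. It attracts every $m$ except the isolated repelling fixed points.
\end{pf}

From now on we fix this pattern, and translate time so that $Y(0)=\max Y$. We call the $t_j$ the \emph{nominal} spike times, and we put $j^*(t)=\min\{j:t_j>t\}$.

\subsection{A single neuron under a perturbed signal}\label{sub:single}

We say that a neuron with label $\alpha$ and state $m$ is \emph{$\delta$-close at time $t$, with index $j$}, if
\[
\lambda_j|\log(m/m_j)|\le\omega(t_j)\,\delta\qquad\text{and}\qquad t_{j-1}-\sqrt\delta\le t\le t_j+\sqrt\delta.
\]
For small $\delta$ the index is unique. In the next two lemmas the neuron is driven by a continuous signal $\tilde y$.

\begin{lemma}\label{lem:spike}
There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Suppose that $|\tilde y-Y|\le(C_1+1)\gamma\omega\delta$ and that the neuron is initially $\delta$-close. Then it stays $\delta$-close, each spike occurs within $O(\delta)$ of its nominal time and raises the index by one, and the neuron is $\delta/2$-close from its first spike on.
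\end{lemma}
\begin{pf}
Let $\xi=\log(m/m_j)$. Uniformly in $\alpha$ and $j$,
\begin{equation}\label{taylor}
c+me^{-t}-Y(t)=\gamma_j\,(t_j-t+\lambda_j\xi)+o(|t-t_j|+|\xi|).
\end{equation}
For each $\kappa>0$ and small $\xi$, the left side has a positive lower bound on $[t_{j-1}-1,t_j-\kappa]$, because $\Xi<m_j$ there and $\mathcal A$ is compact. The neuron fires when the left side falls to $\tilde y-Y$. By (P2), this happens at a time $t$ with $|t-t_j|\le(C_1+2+o(1))\omega(t_j)\delta$. The new error $\xi'$ satisfies
\[
e^{\xi'}=\frac{r_je^\xi+be^{t-t_j}}{r_j+b}.
\]
Since $r_j/(r_j+b)\le\lambda_j$, we get $|\xi'|\le(C_1+3+o(1))\omega(t_j)\delta\le C_*\omega(t_j)\delta$. By (P3), $\lambda_{j+1}|\xi'|\le\omega(t_{j+1})\delta/2$, and we can iterate.
\end{pf}

The next lemma says that an arbitrarily short push brings any neuron back to its cycle. For $\kappa>0$, let $h_\kappa$ solve $h'+h=-\mathbf 1_{[0,\kappa]}$ with $h(0)=0$. For $t\ge\kappa$ we have $bh_\kappa=-\beta e^{-t}$, where $\beta=b(e^\kappa-1)$. So after time $\kappa$, a neuron with state $m$ and signal $\tilde y+bh_\kappa$ is the same as a neuron with state $m+\beta$ and signal $\tilde y$. We use the second description.

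\begin{lemma}\label{lem:steer}
Given $\bar V,\bar\kappa>0$, there are $T_1,\nu_1>0$ with the following property. For each $\alpha\in\mathcal A$ and each initial voltage in $[-\bar V,0]$ there is $\kappa\in(0,\bar\kappa]$ such that, whenever $|\tilde y-Y|\le\nu_1$, the neuron with signal $\tilde y+bh_\kappa$ is $\delta_0$-close at some time in $[\kappa,T_1]$.
\end{lemma}
\begin{pf}
Fix $\alpha$ and the initial voltage $V_0$. By monotonicity, the states with $f^i(m)/m_{j+i}\to1$ form an interval $U_j\ni m_j$. By (P4), the complement $Z$ of the interiors of these intervals is locally finite in $(0,\infty)$.

Let $m^0=Y(0)-c-bV_0$. For small $\kappa$ and $\nu_1$, the neuron fires at most once in $[0,\kappa]$. Its state at time $\kappa$ is therefore within $\nu_1$ of the compact set
\[
\{m^0+\beta\}\cup\big(m^0+b+[\beta,2\beta]\big).
\]
We choose $\kappa$ so small that this set misses $Z$. Since $Y(0)=\max Y$, we may also assume $\Xi(\kappa)=\max_{t\le\kappa}\Xi(t)$.

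For small $\nu_1$, the state at time $\kappa$ thus lies, with a fixed margin, between two fixed points $m'<m''$ of the same interval $U_j$, one pair for each of the two cases. Moreover $\Theta(m'')\ge\kappa$. As long as $\nu_1e^t$ is smaller than the margin, the next spike occurs between $\Theta(m')$ and $\Theta(m'')$. The new state then lies between $f(m')$ and $f(m'')$, with at least the same margin. So if $\nu_1$ is small, the neuron is $\delta_0/2$-close after a fixed number of spikes.

The same $\kappa$ works for nearby $(\alpha,V_0)$. Indeed, a neuron of type $(c',b')$ with signal $\tilde y+b'h_\kappa$ has the same voltage as one of type $(c,b)$ with signal $c+b(\tilde y-c')/b'+bh_\kappa$. Compactness of $\mathcal A\times[-\bar V,0]$ finishes the proof.
\end{pf}

\subsection{The noisy network}\label{sub:network}

Let $\mathsf M=\mathsf m(\mathcal A)$. Given $\eta$, define $I_\alpha$ and $w_\alpha<0$ by (\ref{signal}), and let
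\[
V_\alpha=\big(Y(0)-c-m_{j^*(0)}\big)/b<0
\]
be the nominal voltage at time $0$. We prove a robust form of Theorem \ref{thm:osc}, in which inputs and weights may move.

\begin{prop}\label{prop:robust}
There are $\eta,\nu,\chi_0,a_0,\kappa_0,T_0>0$ with the following property. Let $0<a\le a_0$ and $T_*\le\infty$. Consider a random neuron with a label $\alpha$ of law $\mathsf m/\mathsf M$, an initial voltage $V_0$, and a drive $I_t+w_t\Nb(t)$. Assume that $(\alpha,V_0,I_\cdot,w_\cdot)$ is independent of the noise, that (\ref{self}) holds, and that
\[
|I_t-I_\alpha|+|w_t-w_\alpha|\le\nu\quad\text{for }t<T_*,\qquad\Pb(|V_0-V_\alpha|>\nu)\le\chi_0.
\]
Then (\ref{osc}) holds whenever $t+T_0<T_*$.
\end{prop}

Define the deterministic signal $y$ by (\ref{signal}) with $y(0)=Y(0)$. The \emph{mass} of a set of neurons is $\mathsf M$ times its probability. We call a neuron \emph{exceptional} if $|V_0-V_\alpha|>\nu$.

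Two estimates hold as long as $y$ stays within distance $1$ of the range of $Y$, provided $\eta$ and $\nu$ are small. First, $\int_0^te^{s-t}\Nb\,\dd s\le2$ by (\ref{signal}), so the perturbation of $(I_\alpha,w_\alpha)$ contributes at most $3\nu$ to the voltage. Second, integrating (\ref{sde}) from the last spike, or from time $0$, shows that a non-exceptional neuron satisfies
\[
V_t\ge-C+\min_{s\le t}\sqrt{2a}\int_s^te^{r-t}\dd B_r.
\]
In reversed time, the last expression is a Gaussian martingale with variance at most $a$. Hence, with $\bar V=C+2$ depending only on the pattern,
\begin{equation}\label{tail}
\Pb(\text{non-exceptional and }V_t<-\bar V)\le e^{-2/a}.
\end{equation}

We fix the remaining constants in the following order.
\begin{enumerate}
\item Take $\nu_0\in(0,1]$ with $\nu_0\max b\le\delta_0\min(\gamma\omega)$. Take $T_1,\nu_1$ from Lemma \ref{lem:steer} with $\bar\kappa=\nu_0^2/2$.
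\item Take $\delta=2^{-i_0}\delta_0$ small, and a multiple $T$ of $P$ with $T\ge T_1+(i_0+4)P$.
\item Take $\eta$ and $\nu$ small, then $\chi$ small, and put $\chi_0=\chi/(2\mathsf M)$.
\item Take $a_0$ small.
\end{enumerate}
Each constant is small in terms of the earlier ones. In particular, the errors caused by $\eta$, $\nu$ and $\chi$ below are all $O(\delta^3)$.

We cut time into blocks of length close to $T$, and in each block we use a local time that starts at $0$. At the start of a block, a neuron is assigned the state $m=y(0)-c-bV$. During the block it then follows the noiseless rule with the signal
\begin{equation}\label{eff}
\tilde y=y+b\zeta+O(\nu),\qquad \zeta_t=\sqrt{2a}\int_0^te^{s-t}\dd B_s,
\end{equation}
where $\zeta$ is independent of the past.

Write $u=u(t)=\omega(t)\delta$. We call a neuron \emph{quiet} if $|\zeta|\le\nu$ on $[0,T+1]$. We call it \emph{locked} if at time $0$ it is $\delta$-close, with an index $j$ such that
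\[
t_{j-1}\le4\Gamma u(0),\qquad t_j\ge-9\Gamma u(0).
\]
Let $Q_0$ be the integral of $j-j^*(0)$ over the locked neurons, with respect to mass. The induction hypothesis at the start of a block is
\begin{equation}\label{IH}
|y(0)-Y(0)|\le17\Gamma^2\gamma(0)u(0),\qquad|Q_0|\le\delta^2,\qquad\text{the unlocked mass is at most }\chi.
\end{equation}

\begin{lemma}\label{lem:block}
If (\ref{IH}) holds, then $|y-Y|<C_1\gamma u$ on $[0,T+1]$. Let the next block start at time $T-Q_0$. Then the first two conditions of (\ref{IH}) hold for it, and every quiet neuron that was $\delta_0$-close at time $0$ is locked in it.
\end{lemma}
\begin{pf}
Put $d=y-Y$. We work up to the first time at which $|d|=C_1\gamma u$, and show that there is no such time. Over time intervals of length $O(\delta)$ the functions $\gamma$ and $u$ vary by factors $1+o(1)$, which the constants below absorb.

Call a neuron \emph{good} if it is locked and quiet. The other neurons have mass at most $2\chi$. Every neuron fires at most $C_T(1+\sup|\zeta|)$ times. Indeed, $me^{-t}/b$ is positive, decays at rate $1$, increases by $1$ at each spike, and is at most $C+\sup|\zeta|$ after the first spike. By the Cauchy-Schwarz inequality, the spikes of the neurons that are not good have total mass at most $C_T\sqrt\chi\le\eta\delta^3$.

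By Lemma \ref{lem:spike}, good neurons stay $\delta$-close, with indices $j(t)$. Let $Q(t)$ be the integral of $j(t)-j^*(t)$ over the good neurons. This is the mass of spikes fired ahead of time minus the mass of overdue spikes. By (\ref{self}) and (\ref{signal}), the total mass of spikes in $[0,t]$ is
\[
t-\eta\Big(y(t)-y(0)+\int_0^ty\,\dd s\Big),
\]
while the nominal mass is $t$ by (P1). Therefore
\begin{equation}\label{count}
Q(t)=Q_0+O(\delta^3),\qquad|Q(t)|\le2\delta^2.
\end{equation}
By (\ref{taylor}) and (\ref{eff}), a quiet $\delta$-close neuron with $t_j=t+O(\delta)$ satisfies
\begin{equation}\label{wait}
\begin{aligned}
d(t)&\le\gamma_j\big(t_j-t+\tfrac32u\big)&&\text{if it is still waiting for spike $j$},\\
d(t)&\ge\gamma_j\big(t_j-t-\tfrac32u\big)&&\text{if it fires spike $j$ at time $t$}.
\end{aligned}
\end{equation}

\emph{Step 1. No spike is very early.} Suppose $d(t)\ge3\Gamma\gamma u$. By (\ref{wait}) and (P2), the good neurons have fired all their spikes with nominal time below $t+u$. Then (P1) gives $Q(t)\ge u-O(\delta^3)$, contradicting (\ref{count}). So $d<3\Gamma\gamma u$. By (\ref{wait}), no quiet $\delta$-close neuron fires more than $(3\Gamma+2)u$ ahead of time.

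\emph{Step 2. No spike is very late.} Let $t\ge5\Gamma u$. By time $t$, some good neuron has fired a spike with nominal time at least $t-u$, since otherwise $Q(t)\le-u+O(\delta^3)$. By the definition of locking, this spike was fired during the present block. By Step 1, it was fired at a time $s\ge t-4\Gamma u$. The second line of (\ref{wait}) gives $d(s)\ge-3\Gamma\gamma u$. The first line then gives $t_j\ge s-(3\Gamma+2)u$ for every quiet $\delta$-close neuron waiting at time $s$. Hence such a neuron is at most $8\Gamma u$ overdue at time $t$.

For $t\le5\Gamma u$, the definition of locking shows that good neurons are at most $14\Gamma u$ overdue. In both cases (\ref{wait}) implies that $d\ge-15\Gamma^2\gamma u$ whenever a good neuron fires.

\emph{Step 3. The lower bound on $d$.} No good neuron fires in an interval $(s,t]$ on which $d<-15\Gamma^2\gamma u$. On such an interval (\ref{signal}) gives
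\[
d(t)\ge d(s)+\frac{t-s}{2\eta}-\delta^3.
\]
So the interval has length $O(\eta)$. It follows that $d\ge-(17\Gamma^2+1)\gamma u$ throughout, and $d\ge-16\Gamma^2\gamma u$ for $t\ge1$. With Step 1, this proves $|d|<C_1\gamma u$ on $[0,T+1]$, and the first condition of (\ref{IH}) for the next block.

\emph{Step 4. The next block.} Apply Lemma \ref{lem:spike} with $\delta_0,\delta_0/2,\dots,\delta$ in turn. A quiet neuron that was $\delta_0$-close at time $0$ is then $\delta/2$-close from time $T-2P$ on, and Steps 1 and 2 apply to it. Passing to the next block changes $\log(m/m_j)$ and the nominal times by $O(\delta^2)$, so this neuron is locked. In particular all good neurons are locked. By (P1) and (\ref{count}), the new value of $Q_0$ is $Q(T-Q_0)-Q_0+O(\chi)=O(\delta^3)$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:robust}]
In the first block, all non-exceptional neurons are locked with $j=j^*(0)$, so (\ref{IH}) holds. By Lemma \ref{lem:block}, it remains to propagate the bound on the unlocked mass. Let $\pi_i$ be the probability that the neuron is non-exceptional and not $\delta_0$-close at the start of block $i$. Then $\pi_0=0$. Put $q=e^{-\nu_0^2/(8a)}$.

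Consider a neuron that is $\delta_0$-close at the start of a block. If $|\zeta|\le\nu_0$ on $[0,T+1]$, Lemma \ref{lem:spike} applies with $\delta_0$, and the neuron is $\delta_0$-close at the start of the next block. Since $\zeta_t$ has variance at most $a$, Gaussian concentration gives $\Pb(\sup|\zeta|>\nu_0)\le q^2$ for small $a$.

Now consider any neuron whose voltage at the start of the block is at least $-\bar V$, and take $\kappa$ from Lemma \ref{lem:steer}. If $|\zeta-h_\kappa|\le\nu$ on $[0,T+1]$, then Lemmas \ref{lem:steer} and \ref{lem:spike} show that it is $\delta_0$-close at the start of the next block. Shifting $\zeta$ by $h_\kappa$ amounts to giving $B$ the drift $-(2a)^{-1/2}$ on $[0,\kappa]$. The Cameron-Martin formula, Jensen's inequality and the symmetry of the event $\{\sup|\zeta|\le\nu\}$ give
\[
\Pb\big(\sup|\zeta-h_\kappa|\le\nu\big)\ge e^{-\kappa/(4a)}\,\Pb\big(\sup|\zeta|\le\nu\big)\ge q/2.
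\]
Together with (\ref{tail}), these two estimates yield
\[
\pi_{i+1}\le(1-q/2)\pi_i+2q^2,\qquad\text{hence}\qquad\pi_i\le4q.
\]
By Lemma \ref{lem:block}, the unlocked mass in block $i+1$ is at most $\mathsf M\big(\chi_0+\pi_i+\Pb(\sup|\zeta|>\nu)\big)$. This is at most $\chi$ for small $a$, which closes the induction.

Take $T_0=T+4P$. If $t+T_0<T_*$, the interval $[t,t+3P]$ contains a full period on which $y$ is within $1$ of a translate of $Y$. Since $\max Y-\min Y\ge100$, the uniform distance on this interval from $y$ to any monotone function exceeds $1$. On the other hand, replacing $\Nb$ by a constant $N_0$ in (\ref{signal}) produces a monotone function within $\frac{\mathsf M}{\eta}\int_t^{t+3P}|\Nb-N_0|\,\dd s$ of $y$. So (\ref{osc}) holds with $\kappa_0=\eta/\mathsf M$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:osc}]
Divide $\mathcal A$ into finitely many Borel cells $E_i$ on which $I_\alpha$, $w_\alpha$ and $V_\alpha$ vary by at most $\nu/10$, and pick $\alpha_i\in E_i$. Choose smooth probability densities $H_i$ with disjoint compact supports in $(-\infty,0)$, within $\nu/10$ of $w_{\alpha_i}$. Choose smooth probability densities $\rho_i$ with compact support in $(-\infty,0)$, within $\nu/10$ of $V_{\alpha_i}$. Let $I\in C_c^\infty$ equal $I_{\alpha_i}$ on the support of $H_i$, and put
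\[
p^0(v,w)=\sum_i\frac{\mathsf m(E_i)}{\mathsf M}H_i(w)\rho_i(v).
\]
Draw $\alpha$ with law $\mathsf m/\mathsf M$, and then $(V_0,w)$ with density $\rho_iH_i$ if $\alpha\in E_i$. The pair $(V_0,w)$ has law $p^0$, and
\begin{equation}\label{half}
|I(w)-I_\alpha|+|w-w_\alpha|\le\nu/2,\qquad|V_0-V_\alpha|\le\nu.
\end{equation}
A datum with the same marginal and within $L^1$ distance $\chi_0$ of $p^0$ is obtained by changing $V_0$ on an event of probability at most $\chi_0$. Proposition \ref{prop:robust} applies with $T_*=\infty$.
\end{pf}

The same proof works with Dirac masses in place of the $H_i$, so finitely many distinct weights are enough.

\section{Relaxation for Moderate Inputs}\label{sec:relax}

We return to general $V_R<V_F$ and $a>0$, and put $V_M=(V_R+V_F)/2$. We first show that drives below $V_M$ obey a comparison principle. Since this principle can be summed over the weights, it gives relaxation of the network. We write $\mathcal W$ for the $1$-Wasserstein distance between the laws of two voltages.

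\subsection{A comparison principle}

\begin{lemma}\label{lem:couple}
Let $V,\tilde V$ be neurons with drives $\mu,\tilde\mu$ and rates $n,\tilde n$. Assume that $\mu\le V_M$ and $\tilde V_0\le\min\{V_0,V_R\}$. Let $\theta\ge0$ solve $\theta'+\theta=\tilde\mu-\mu$ on $[0,t]$. Then $\tilde V_t-\theta(t)$ is stochastically smaller than $V_t$. If $t>0$ and $\theta(t)=0$, then $\tilde n(t)\le n(t)$.
\end{lemma}
\begin{pf}
Between its resets, $X=\tilde V-\theta$ has the drift $\mu-X$. We drive $X$ and $V$ by opposite Brownian increments while they differ, and by the same increments while they agree. We claim that at all times
\[
X=V,\qquad\text{or}\qquad X<V\ \text{ and }\ X+V\le2V_M.
\]
This holds initially.

While $X<V$, the noise cancels in the sum, and $(X+V)'=2\mu-(X+V)$ between resets. So the sum stays at most $2V_M$. A reset of $X$ does no harm. When $V$ reaches $V_F$, we have $X\le2V_M-V_F=V_R$, so the claim survives the reset of $V$.

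While $X=V$, the process $X$ is reset no later than $V$, because $\theta\ge0$. If it is reset alone, the sum becomes at most $2V_F-\Delta=2V_M$.

There are finitely many resets in $[0,t]$, so the coupling is well defined and $X_t\le V_t$. The last assertion follows from (\ref{flux}).
\end{pf}

\begin{lemma}\label{lem:open}
If $\mu,\tilde\mu\le V_M$, $\E|V_0|<\infty$ and $\tilde V_0=V_R$, then
\[
e^t\,\mathcal W(V_t,\tilde V_t)+\Delta\int_0^te^s|n-\tilde n|\,\dd s\le\E|V_0-V_R|+\int_0^te^s|\mu-\tilde\mu|\,\dd s.
\]
\end{lemma}
\begin{pf}
Let $V^-$ start from $\min\{V_0,V_R\}$ and have the drive $\mu^-=\min\{\mu,\tilde\mu\}$ and the rate $n^-$. For each $t$, apply Lemma \ref{lem:couple} with $\theta(s)=\int_s^te^{r-s}(\mu-\mu^-)\dd r$. It shows that $V_t^-$ is stochastically smaller than $V_t$ and that $n^-(t)\le n(t)$. In particular $\mathcal W(V_t,V_t^-)=\E V_t-\E V_t^-$. Taking expectations in (\ref{sde}) gives
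\[
e^t\,\mathcal W(V_t,V^-_t)+\Delta\int_0^te^s|n-n^-|\,\dd s=\E(V_0-V_0^-)+\int_0^te^s(\mu-\mu^-)\,\dd s.
\]
The same identity holds for $\tilde V$. We add the two and use the triangle inequality.
\end{pf}

\subsection{Global relaxation}

We allow the input to depend on time, and we include a perturbation $g$ for use in Section \ref{sec:limit}. A random label $x$ determines the weight $w\le0$, the input $I_t$ and the perturbation $g_t$. We write $\mathcal W_x$ for the distance between laws conditioned on $x$.

\begin{thm}\label{thm:relax}
Let $a>0$, and let $\sigma\ge0$ be nondecreasing with Lipschitz constant $L_\sigma$. Consider two inhibitory networks satisfying (\ref{self}), with the same labels, with finite first moments, and with the drives
\[
I_t+w\sigma(\Nb_1(t))+g_t\qquad\text{and}\qquad I_t+w\sigma(\Nb_2(t)).
\]
Assume that $I_t$ and the first drive are continuous in $t$ and at most $V_M$. Put
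\[
\mathcal E(t)=\E|V^1_0-V_R|+\E|V^2_0-V_R|+\int_0^te^s\,\E|g_s|\,\dd s.
\]
Then
\begin{equation}\label{relax}
\begin{aligned}
\Big|\int_0^te^{s-t}\big(\sigma(\Nb_1)-\sigma(\Nb_2)\big)\dd s\Big|&\le\frac{L_\sigma}{\Delta}\,e^{-t}\mathcal E(t),\\
\E\,\mathcal W_x(V^1_t,V^2_t)&\le\Big(1+\frac{2L_\sigma\E|w|}{\Delta}\Big)e^{-t}\mathcal E(t).
\end{aligned}
\end{equation}
In particular, if $I(w)\le V_M$, every solution of the inhibitory fast equation with a finite first moment converges to $p^H$ at the rate $e^{-t}$ in this distance.
\end{thm}
\begin{pf}
For each label and $i=1,2$, let $\hat V^i$ be the neuron that starts at $V_R$ and has the drive $I_t+w\sigma(\Nb_i)\le V_M$. Let $n_i$ and $\hat n_i$ be the rates of $V^i$ and $\hat V^i$ given the label, and put $\psi=\E|n_1-\hat n_1|+\E|n_2-\hat n_2|$. Lemma \ref{lem:open} gives
\begin{equation}\label{aux}
e^t\sum_{i=1,2}\E\,\mathcal W_x(V^i_t,\hat V^i_t)+\Delta\int_0^te^s\psi(s)\,\dd s\le\mathcal E(t).
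\end{equation}

Let $z(t)=\int_0^te^s(\sigma(\Nb_1)-\sigma(\Nb_2))\dd s$. Suppose that $t>0$ and $z(t)=\max_{[0,t]}z$. For every label, the function
\[
\theta(s)=|w|e^{-s}\big(z(t)-z(s)\big)
\]
is nonnegative on $[0,t]$ and vanishes at $t$, and $\theta'+\theta=w(\sigma(\Nb_1)-\sigma(\Nb_2))$. Lemma \ref{lem:couple} gives $\hat n_1(t)\le\hat n_2(t)$ for all labels at once. Hence $\Nb_1(t)-\Nb_2(t)\le\psi(t)$, and $z'(t)\le L_\sigma e^t\psi(t)$.

The running maximum of $z$ is locally Lipschitz and increases only at such times. By (\ref{aux}), and the same argument for $-z$,
\[
z^*:=\max_{[0,t]}|z|\le L_\sigma\mathcal E(t)/\Delta\qquad\text{for every }t.
\]
This gives the first line of (\ref{relax}).

Next we apply Lemma \ref{lem:couple} with $\theta(s)=|w|e^{-s}(z^*-z(s))$. It shows that $\hat V^1_t$ is stochastically smaller than $\hat V^2_t+2|w|z^*e^{-t}$. The same holds with the indices exchanged, so $\mathcal W_x(\hat V^1_t,\hat V^2_t)\le2|w|z^*e^{-t}$. With (\ref{aux}), this proves the second line. For the last assertion, take $g=0$ and let the second network be the steady state.
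\end{pf}

\section{The Asymptotic Limit of the Learning Model}\label{sec:limit}

We now let the weights evolve. Fix an initial datum with a finite first moment and a learning time $T_{\max}>0$. Consider nonnegative classical solutions $p^\varepsilon$ of (\ref{model}) on $[0,T_{\max}/\varepsilon]$, with weight marginals $H^\varepsilon(t)$. We call this family \emph{regular} if the weights stay in a fixed compact subset of $(-\infty,0]$, on which the learning velocity
\[
U^\varepsilon=\Nb^\varepsilon N^\varepsilon K-w
\]
is continuous, continuously differentiable in $w$, and bounded uniformly in $\varepsilon$. The bound holds, for instance, if $K$ and $N^\varepsilon$ are uniformly bounded. We assume regularity here and do not prove it.

Let $w_t$ be the flow of $\dot w=\varepsilon U^\varepsilon(w,t)$. The function $p^\varepsilon(v,w_t,t)\,\partial w_t/\partial w_0$ solves the Fokker-Planck equation of one neuron with the drive $I(w_t)+w_t\sigma(\Nb^\varepsilon)$. Thus $p^\varepsilon$ is the law of a random neuron whose weight moves at speed at most $C\varepsilon$.

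\begin{thm}\label{thm:limit}
Let $p^\varepsilon$ be a regular family.
\begin{enumerate}
\item[(a)] Suppose that $I$ and $\sigma$ are Lipschitz, $\sigma\ge0$ is nondecreasing, and $I\le V_M$. Then, for $0\le t\le T_{\max}/\varepsilon$,
\[
\int\!\!\int\Big|\int_{-\infty}^v\big(p^\varepsilon(v',w,t)-p^{H^\varepsilon(t)}(v',w)\big)\dd v'\Big|\,\dd v\,\dd w\le C\,(e^{-t}+\varepsilon),
\]
where $C$ does not depend on $t$ or $\varepsilon$.
\item[(b)] Suppose that $\sigma$, $I$, $a$ and the initial datum are as in Theorem \ref{thm:osc}. Then
\[
\liminf_{\varepsilon\to0}\ \varepsilon\int_0^{T_{\max}/\varepsilon}\big|\Nb^\varepsilon(t)-\Nb^{H^\varepsilon(t)}\big|\,\dd t>0.
\]
\end{enumerate}
\end{thm}
\begin{pf}
(a) Fix $t$. We apply Theorem \ref{thm:relax} on $[0,t]$ with the label $w_0$, the frozen weight $w_t$ and the input $I(w_t)$. The second network is the steady state $p^{H^\varepsilon(t)}$, whose first moment is bounded uniformly. The perturbation is
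\[
g_s=I(w_s)-I(w_t)+(w_s-w_t)\sigma(\Nb^\varepsilon(s)),\qquad|g_s|\le C\varepsilon(t-s)\big(1+\Nb^\varepsilon(s)\big).
\]
The drives are at most $V_M$, so the probability of firing within unit time after a reset is bounded away from $1$. Hence $\int_s^{s+1}\Nb^\varepsilon\le C$, and $e^{-t}\mathcal E(t)\le C(e^{-t}+\varepsilon)$. The left side in (a) equals $\E\,\mathcal W_x(V^1_t,V^2_t)$, so (\ref{relax}) gives the claim.

(b) By (\ref{half}), there is $T'\in(0,T_{\max}]$, independent of $\varepsilon$, such that Proposition \ref{prop:robust} applies with $T_*=T'/\varepsilon$. The rate $\Nb^{H^\varepsilon(t)}$ is the solution $N_0$ of
\[
N_0=\E\,\phi\big(I(w_t)+w_tN_0\big).
\]
The right side is nonincreasing in $N_0$ and locally Lipschitz in $w_t$. So this rate varies by $O(\varepsilon)$ on an interval of length $3P$. Summing (\ref{osc}) over consecutive intervals shows that the lower limit is at least $\kappa_0T'/(3P)$.
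\end{pf}

\section{Conclusion}

A distribution of inhibitory weights and static inputs can sustain a collective rhythm without any delay, although a network with a single inhibitory weight always relaxes. Uniqueness and spectral stability of the steady state therefore do not justify the quasi-steady limit of (\ref{model}) for general initial data. A scheme whose limit imposes $p=p^H$ cannot follow the solutions of Theorem \ref{thm:osc}. For inputs below $(V_R+V_F)/2$ the fast equation always relaxes, and the limit is justified for regular families.

Some questions remain open. Our example needs very small noise and widely separated parameters, and we do not know the least number of distinct weights that allows an oscillation. We have shown that the solutions stay near a periodic pattern up to a slow drift of phase, but not that they converge to a periodic orbit. It would also be useful to know whether strong noise restores relaxation for all inputs, and to find the averaged learning equation that replaces the quasi-steady one when the network oscillates.

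\end{document}
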